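# A Short Proof of the Softmax Cross Entropy Bounds for Learning-to-Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking models are trained on smooth losses but judged by metrics that depend only on the order of documents. Bruch, Wang, Bendersky, and Najork related the two: with binary labels, the softmax cross entropy loss bounds Mean Reciprocal Rank and mean Normalized Discounted Cumulative Gain on a logarithmic scale. We prove their three theorems together in a few lines. The proof needs no pairwise expansion of ranks and no exponential surrogate for a step function, and it compares a geometric mean with an arithmetic mean only once. A separate argument shows that the same bounds hold for graded labels, contrary to a remark in their paper.

**Keywords:** Learning to Rank; Surrogate Losses; Cross Entropy; Ranking Metrics

## 1 INTRODUCTION AND RELATED WORK

A learning-to-rank model scores the documents of a query and sorts them by score. The resulting lists are assessed with metrics such as Mean Reciprocal Rank (MRR) and Normalized Discounted Cumulative Gain (NDCG) [4]. These metrics are piecewise constant in the scores, so training uses a smooth substitute, often the cross entropy loss that ListNet [3] brought to ranking. One would like to know what a small loss guarantees about the metrics.

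Bruch et al. [2] gave such a guarantee for binary labels. They write a rank as a sum of pairwise indicators, bound each indicator by an exponential, and collect the exponentials into a softmax. They then compare each metric with an average of reciprocal ranks, and apply Jensen's inequality across queries and again within each query.

The later proofs that we know keep the pairwise bound. Xu et al. [6] use it for a truncated loss with one relevant document. Yang et al. [7, Section 3] give the most compact version we know for several relevant documents; it treats one query and replaces reciprocal rank by a sum over the relevant documents. Bruch [1] and Zhu and Zhang [9] extend the argument to graded labels by matching the target distribution to the gains of NDCG.

In this work, we sort the documents first and use the fact that the $k$-th largest entry of a probability vector is at most $1/k$. This fact is classical. It underlies Wyner's entropy inequality [5] and appears for language models in [8, Proposition 4.4]. From [2] we retain the elementary estimates on the NDCG discount, and the average probability of a relevant document as an intermediate quantity. Our proof is thus obtained by removing steps from theirs, and it uses no new inequality.

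Section 2 fixes notation, and Section 3 contains the entire proof. Section 4 compares it with earlier proofs and treats graded labels. Section 5 concludes.

## 2 BACKGROUND AND NOTATION

We use the setting of [2], with documents indexed by position. Logarithms are natural unless a base is shown.

### 2.1 Overview of Learning-to-Rank

Let $\Psi$ be a finite, nonempty set of queries. Each has $n$ documents, which a function $f$ scores. Number the documents of a query in ranked order, so that $f_1\ge\dots\ge f_n$, with ties broken arbitrarily. The document in position $k$ has a label $y_k\ge0$ and is *relevant* if $y_k>0$. As in [2], every query has a relevant document. A bar denotes the average over $\Psi$.

### 2.2 Ranking Metrics

If $t$ is the first relevant position, the reciprocal rank is $\mathrm{RR}=1/t$, and MRR is $\overline{\mathrm{RR}}$. The second metric is

$$
\mathrm{NDCG}=\frac{\mathrm{DCG}}{\mathrm{DCG}^*},\qquad
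\mathrm{DCG}=\sum_{k=1}^n\frac{2^{y_k}-1}{\log_2(1+k)},
$$

where $\mathrm{DCG}^*$ is the DCG of the same documents sorted by decreasing label. The factor $1/\log_2(1+k)$ is the *discount* at position $k$.

### 2.3 Softmax Cross Entropy

Let $p_k=e^{f_k}/\sum_j e^{f_j}$, so that $p_1\ge\dots\ge p_n>0$ and $\sum_kp_k=1$. The loss of a query and the empirical loss are

$$
\ell=-\frac{\sum_k y_k\log p_k}{\sum_k y_k},\qquad \mathcal L=\overline{\ell}. \tag{1}
$$

## 3 ANALYSIS

Our only tool is the inequality of arithmetic and geometric means (AM–GM): $\prod_i z_i^{\lambda_i}\le\sum_i\lambda_iz_i$ for positive $z_i$ and nonnegative weights $\lambda_i$ that sum to one. The following statement comprises Theorems 1, 2, and 3 of [2].

**Theorem 1.** *If all labels are in $\{0,1\}$, then*

$$
-\log\overline{\mathrm{RR}}\le\mathcal L
\qquad\text{and}\qquad
-\log\overline{\mathrm{NDCG}}\le\mathcal L. \tag{2}
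$$

*Proof.* For a given query, let $q$ be the average of $p_k$ over its $m$ relevant positions. Since $kp_k\le p_1+\dots+p_k\le1$,

$$
\mathrm{RR}=\frac1t\ge p_t\ge q,
\qquad
\mathrm{NDCG}\ge\frac1m\sum_{k:\,y_k=1}\frac1k\ge q.
$$

The first inequality for NDCG holds because $2\le1+k\le2^k$ puts the discount at position $k$ in $[1/k,1]$. The lower end bounds DCG, and the upper end gives $\mathrm{DCG}^*\le m$.

Now pool the probabilities $p_k$ of the relevant documents of all queries, giving each the weight $1/(m|\Psi|)$, with $m$ taken from its own query. Their geometric mean is $e^{-\mathcal L}$ and their arithmetic mean is $\overline q$. Hence $e^{-\mathcal L}\le\overline q\le\min\{\overline{\mathrm{RR}},\overline{\mathrm{NDCG}}\}$. □

## 4 DISCUSSION

Table 1 lists what has been removed from the argument of [2]. The form of the softmax plays no part in our proof, which applies unchanged to any positive probability vector that is nonincreasing along the ranked list. Ties need no attention either, whereas the indicator formula for ranks in [2] presumes distinct scores.

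**Table 1: The steps of the two proofs.**

| Step | Bruch et al. [2] | Section 3 |
|---|---|---|
| Rank and probability | Expand into indicators, bound by exponentials, recombine | $kp_k\le1$ |
| Reciprocal rank | Treat one relevant document, then average over all relevant ranks | Use only the first relevant rank |
| NDCG | Bound the discount above and below | Unchanged |
| Passage to the loss | Jensen across queries and within queries, for each metric | One AM–GM for both metrics |

The proof rests on three inequalities, and each can be recovered from Theorem 1 itself.

- One query whose only relevant document is in position $k$ gives $p_k\le1/k$.
- One query with $k$ equal scores, of which only the last document is relevant, gives $\log_2(1+k)\le k$.
- Take $N$ queries, the $j$-th having its only relevant document in position $t_j$. Let its first $t_j$ scores be zero and the others tend to $-\infty$. The MRR bound becomes $\prod_j(1/t_j)^{1/N}\le\frac1N\sum_j1/t_j$. Every finite list of positive rationals is proportional to a list $(1/t_j)$, so repetition of queries and continuity give AM–GM in full.

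In this sense, the proof uses nothing stronger than the statement it proves.

We turn to graded labels. Bruch et al. remark, without an example, that their bound fails in this case [2, Section 4]. The obstacle is that the loss weights a document by $y_k$ while NDCG weights it by $2^{y_k}-1$. For the loss they define, which is Equation (1), the bound nevertheless holds. We have not seen this stated elsewhere. The proof is longer, and Theorem 1 does not depend on it.

**Theorem 2.** *The inequalities (2) hold for arbitrary nonnegative labels.*

*Proof.* Fix a query and put $Z=e^\ell$. By AM–GM across queries, it suffices to show that both metrics are at least $1/Z$. Since $1/Z$ is a weighted geometric mean of the probabilities of the relevant documents, $1/Z\le p_t\le1/t=\mathrm{RR}$. In particular, $Zp_1\ge1$.

For NDCG, let

$$
w_k=\frac{2^{y_k}-1}{\sum_j(2^{y_j}-1)},\qquad G=\prod_k k^{w_k}.
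$$

With $h(s)=\log(1+e^s)\le e^s$, the function $1/h$ is convex, because its second derivative is $e^s(2e^s-h)/\big((1+e^s)^2h^3\big)>0$. The bound $\mathrm{DCG}^*\le\sum_j(2^{y_j}-1)$ and Jensen's inequality at the points $s=\log k$ give

$$
\mathrm{NDCG}\ge\sum_k\frac{w_k}{\log_2(1+k)}\ge\frac1{\log_2(1+G)}.
$$

It remains to show that $G\le2^Z-1$.

Put $a_k=\min\{Zp_k,1\}$, $b_k=\max\{Zp_k,1\}$, and $C=\sum_ka_k$. Then $a_kb_k=Zp_k$ and $1\le C\le Z$. Also $ka_k\le C$, since the $a_k$ are nonincreasing.

Let $\rho_k=y_k/\max_jy_j$. The function $2^y-1$ is convex and vanishes at zero, so

$$
w_k\le\frac{2^{y_k}-1}{\max_j(2^{y_j}-1)}\le\rho_k\le1.
$$

Equation (1) says that $\sum_k\rho_k\log(a_kb_k)=0$. Therefore

$$
\log\frac GC
\le\sum_kw_k\log\frac1{a_k}
\le\sum_k\rho_k\log\frac1{a_k}
=\sum_k\rho_k\log b_k
\le\sum_ka_k\log b_k
\le C\log\frac ZC.
$$

The next-to-last step holds because $a_k=1$ whenever $b_k>1$. The last is AM–GM with weights $a_k/C$. Using $\log x\le x/e$ and $1\le C\le Z$, we obtain

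$$
\log\frac GZ\le(C-1)\log\frac ZC\le\frac{Z-Z/C}{e}\le\frac{Z-1}{e}.
$$

Finally, $\int_1^2\log s\,ds=2\log2-1>1/e$, so Jensen's inequality for the exponential gives

$$
\frac{2^Z-1}{Z}=\int_1^2s^{Z-1}\,ds\ \ge\ e^{(Z-1)(2\log2-1)}\ \ge\ e^{(Z-1)/e}\ \ge\ \frac GZ.\qquad\square
$$

Both theorems concern metrics without a rank cutoff and targets proportional to the labels, as in the analysis of [2]. We make no claim about the version of ListNet that applies a softmax to the labels [3].

## 5 CONCLUSION AND FUTURE WORK

With binary labels, $e^{-\mathcal L}$ is a geometric mean of the probabilities of the relevant documents, and both mean metrics are at least the corresponding arithmetic mean. This accounts for all three theorems of [2].

Because the bounds also hold for graded labels, their validity alone cannot explain why ListNet fared relatively better on binary data in the experiments of [2]. Whether their tightness explains it is a question for future work.
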